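\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wm}{\operatorname{wm}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Optimal Compounding Error of a Multi-step Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned transition model lets an agent plan, but its errors compound when it is composed with itself. A multi-step model avoids composition by directly predicting where a fixed sequence of actions leads. In a stochastic environment, however, a policy reacts to states as they arrive, and it has been unclear whether the multi-step model keeps its advantage for such a policy. Suppose that predictions up to $L$ steps ahead have Hellinger error $\epsilon$, and that the policies of interest have feedback budget $I$, which bounds the dependence of actions on states, summed over the $H$ steps. We give a procedure that evaluates and optimizes these policies with error $O\big(\epsilon(\sqrt{H/L}+\sqrt I\log H)\big)$. It requires no smoothness, no mixing, and no consistency among the predictions. We prove a lower bound that matches up to a constant factor whenever $2\le I\le H^{0.99}$. At a fixed budget, a multi-step model therefore reduces the compounding factor from $\sqrt H$ to $\log H$, even for policies that react at every step, and no procedure can reduce it further.
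\end{abstract}

\section{Introduction}

A model-based agent learns how its environment behaves and uses that knowledge to evaluate and improve policies. Since learned models are inexact, the success of this approach depends on how much planning magnifies their errors.

For one-step models the answer is given by the simulation lemma \citep{ks,lp}. With returns in $[0,1]$ and horizon $H$, a per-step error of $\epsilon$ in total variation can become a value error of order $\epsilon H$. A per-step error of $\epsilon$ in Hellinger distance, the metric controlled by maximum likelihood, can become $\epsilon\sqrt H$. This growth is the compounding-error problem.

\citet{m3} proposed to escape it with $\mathrm{M}^3$, a model that maps a state and an action sequence directly to the resulting state. Their value bound saves a factor of the horizon. It is proved for deterministic environments, under the assumption that the policy acts identically in true and predicted states. Other guarantees also leave feedback aside. \citet{talvitie} either assumes accurate multi-step predictions for the very policy being evaluated or, for his sharper bound on hallucinated training, takes a deterministic environment and a policy that ignores the state. \citet{somalwar} compare the two kinds of model sharply for linear systems.

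Feedback is the central difficulty. A multi-step model describes what happens when actions are chosen in advance. To simulate a policy that reads a random state at every step, it seems that we must stop the model at every step, which turns it back into a one-step model.

Our main contribution is to show that this is unnecessary, and to determine what feedback costs. For a model with error $\epsilon$ and look-ahead $L$, and policies with feedback budget $I$, the best possible worst-case error in both evaluation and planning is
\begin{equation}\label{eq:law}
\Theta\Big(\min\Big\{1,\ \epsilon\big(\sqrt{H/L}+\sqrt I\,\log H\big)\Big\}\Big)\qquad(2\le I\le H^{0.99}).
\end{equation}
At a constant budget, a one-step model is reliable for about $\epsilon^{-2}$ steps, whereas a multi-step model is reliable for $\exp(\Theta(1/\epsilon))$ steps. The upper bound comes from a new backup procedure. The lower bound comes from two environments that no open-loop prediction separates by more than $O(\epsilon)$, but in which a weakly reactive policy collects a discrepancy of order $\epsilon$ at each of $\log H$ time scales.

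\section{Background and Notation}

We consider Markov decision processes with steps $t=0,\dots,H-1$, standard Borel state and action spaces, and known rewards $r_t(s,a)\in[0,1/H]$. Transitions may depend on time. The value of a policy $\pi$ is $V_0^\pi(s)\in[0,1]$. We write $pf$ for the mean of $f$ under $p$, and $\sd_p(f)$ for its standard deviation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lambda:=\log_2(2H)$.

\subsection{Hellinger Distance}

Let $\hel(p,q):=(\int(\sqrt{dp}-\sqrt{dq})^2)^{1/2}$. This is a metric, and it does not increase when a common kernel is applied to $p$ and $q$. Its square is jointly convex and is at most $\mathrm{KL}(p\,\|\,q)$.

\subsection{Feedback Budget}

We measure feedback by comparison with a \emph{reference policy} $\rho$, which draws $a_t\sim\rho_t$ without looking at the state.

\begin{defn}\label{def:budget}
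Fix $\kappa_0,\dots,\kappa_{H-1}\in[0,1]$. An action distribution $p$ is \emph{admissible} at step $t$ if $\kappa_t=1$, or if $p$ and $\rho_t$ are mutually absolutely continuous and
\[
\E_{\rho_t}\big[(dp/d\rho_t)^x\big]\le e^{x(x-1)\kappa_t}\qquad\text{for all real }x\notin(0,1).
\]
A \emph{policy class} $\Pi$ is specified by nonempty sets $\Pi_t(s)$ of admissible distributions, and consists of the Markov policies with $\pi_t(\cdot\mid s)\in\Pi_t(s)$. It has \emph{feedback budget} $I\ge1$ if $\sum_t\kappa_t\le I$.
\end{defn}

The moment condition is that of concentrated differential privacy. In particular, $|\ln(dp/d\rho_t)|\le\eta$ allows $\kappa_t=\min\{1,\eta^2/2\}$ \citep[Proposition 3.3]{bs}. Three examples give the scale.
\begin{itemize}
\item The class of all policies has budget $H$.
\item Softmax policies $\pi_t(a\mid s)\propto\rho_t(a)e^{f_t(s,a)}$ with $f_t\in[0,\eta]$ have $\sum_t\kappa_t\le H\eta^2/2$.
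\item Suppose a control $u_t(s)$ of norm at most $U$ is perturbed by white noise, as in path-integral control \citep{kappen}. Splitting a duration $\tau$ into $H$ steps gives Gaussian actions with mean $u_t(s)\tau/H$ and covariance $(\tau/H)\mathrm{Id}$. Then $\sum_t\kappa_t\le U^2\tau/2$ for all such controllers, however large $H$ is.
\end{itemize}
Policy evaluation is the case in which each $\Pi_t(s)$ is a singleton. We assume that maxima over $\Pi_t(s)$ are attained measurably.

\subsection{Transition-Model Notation}

\begin{center}
\begin{tabular}{|c|l|c|}
\hline
 & Meaning & Learned version\\
\hline
$T_{u,v}(s,\mathbf a)$ & law of $s_v$ given $s_u=s$ and preset actions $\mathbf a=(a_u,\dots,a_{v-1})$ & $\widehat T_{u,v}(s,\mathbf a)$\\
$R_{u,v}(s)$ & average of $T_{u,v}(s,\mathbf a)$ over $\mathbf a\sim\rho$ & $\widehat R_{u,v}(s)$\\
\hline
\end{tabular}
\end{center}
Here $\widehat R$ is the same average of $\widehat T$. Kernels act on functions by integration, and $R_{t,t}$ is the identity.

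\begin{defn}
A model $\widehat T$ is \emph{$(\epsilon,L)$-accurate} if $\hel\big(\widehat T_{u,v}(s,\mathbf a),T_{u,v}(s,\mathbf a)\big)\le\epsilon$ for all $s$ and $\mathbf a$ whenever $1\le v-u\le L$.
\end{defn}

By convexity, $\widehat R$ is then within $\epsilon$ of $R$ on the same intervals. Predictions for different intervals may be trained separately and need not agree with one another. Throughout, $0<\epsilon\le1/4$ and $1\le L\le H$.

\section{Dyadic Backups -- Planning with a Stochastic Multi-step Model}

\citet{m3} observed that an $H$-step prediction can be assembled from shorter ones in $2^{H-1}$ ways. We use one of these, given by the binary expansion of the remaining time, to predict under the reference policy. We then add the effect of feedback as a correction. The procedure has three parts.

\paragraph{Winsorized means.} For a distribution $q$ and a bounded function $f$, take quantiles $f_-\le f_+$ with
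\[
q(f<f_-)\le4\epsilon^2\le q(f\le f_-),\qquad q(f>f_+)\le4\epsilon^2\le q(f\ge f_+).
\]
Let $\wm(q,f)$ be the mean under $q$ of $f$ clipped to $[f_-,f_+]$. This classical estimator \citep[see][]{lm} limits the influence of rare states invented by the model.

\paragraph{Blocks and jumps.} Split the steps into blocks $[u,v)$ from left to right. Each block is the longest interval with at most $L$ steps and $\sum_{u\le t<v}\kappa_t\le1/(16\lambda)$, or a single step if there is no such interval. Within a block, set $u^+:=v$. For $u<t<v$, set $t^+:=t+2^j$, where $2^j$ is the largest power of two dividing $v-t$. We call $j$ the \emph{level} of $t$.

\paragraph{Backups.} Set $\widehat V_H=0$. For $t=H-1,\dots,0$, compute
\begin{align}
\widehat q_t(s,a)&:=\wm\big(\widehat T_{t,t+1}(s,a),\widehat V_{t+1}\big),\notag\\
\widehat g_t(s)&:=\max_{p\in\Pi_t(s)}\big\{p\,r_t(s,\cdot)+(p-\rho_t)\,\widehat q_t(s,\cdot)\big\},\label{eq:g}\\
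\widehat V_t(s)&:=\widehat g_t(s)+\sum_{t<k<t^+}\wm\big(\widehat R_{t,k}(s),\widehat g_k\big)+\wm\big(\widehat R_{t,t^+}(s),\widehat V_{t^+}\big).\label{eq:V}
\end{align}
In a one-step block, replace \eqref{eq:V} by the ordinary backup $\max_{p\in\Pi_t(s)}p(r_t+\widehat q_t)(s,\cdot)$. At the first step $u$ of each block, clip $\widehat V_u$ to $[0,1-u/H]$. Let $\widehat\pi_t(\cdot\mid s)$ attain the maximum in \eqref{eq:g}.

Thus $\widehat g_t$ is the reward plus the gain from reacting at step $t$. Summing such terms along an uncontrolled process is familiar from numerical schemes for backward stochastic equations \citep{bd}. The choice of $t^+$ is what controls model error. Always jumping one step accumulates too many errors. Always jumping to the end of the block allows unrelated errors of order $\epsilon$ at neighboring steps, which can swamp the small gains $\widehat g_t$. With dyadic jumps, neighboring steps share their long predictions, so the errors of these predictions largely cancel in $(p-\rho_t)\widehat q_t$.

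\section{Value-Function Error Bounds}

We first bound the error of one prediction, then of one block, and then of the whole procedure. Proofs are deferred to the Appendix.

\begin{lemma}\label{lem:wm}
If $\hel(p,q)\le\epsilon$, then $|\wm(q,f)-pf|\le20\epsilon\,\sd_p(f)$.
\end{lemma}

The ordinary mean satisfies a similar inequality with an additional term of order $\epsilon^2$ \citep[see][]{wang}. Winsorizing removes this term, which we could not afford at every step.

\begin{lemma}\label{lem:block}
Suppose the model is $(\epsilon,L)$-accurate and $\delta:=20\epsilon\le1/(20\lambda)$. Consider a block $[u,v)$ with $n=v-u$ and $K=\sum_{u\le t<v}\kappa_t$. For $\pi\in\Pi$, let $\sigma^\pi(s)$ be the standard deviation of $\widehat V_v(s_v)$ when $\pi$ is run from $s_u=s$ in the true environment. Then
\[
\E_\pi\Big[\sum_{t=u}^{v-1}r_t+\widehat V_v(s_v)\ \Big|\ s_u=s\Big]-\widehat V_u(s)\le\delta\big(6+32\sqrt K\lambda\big)\big(3\sigma^\pi(s)+2n/H\big).
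\]
For $\pi=\widehat\pi$, the bound holds for the absolute value of the left side.
\end{lemma}

The proof combines the contraction argument for backward equations \citep{pp} with a dyadic martingale decomposition in the spirit of \citet{pu} and \citet{le}. Adding up the blocks gives our first main result.

\begin{theorem}\label{thm:upper}
Let the model be $(\epsilon,L)$-accurate and let $\Pi$ have feedback budget $I$. For every initial state $s$,
\[
\big|\widehat V_0(s)-V_0^{\widehat\pi}(s)\big|+\sup_{\pi\in\Pi}\big(V_0^\pi(s)-V_0^{\widehat\pi}(s)\big)\le C\epsilon\Big(\sqrt{H/L}+\sqrt I\log_2(2H)\Big).
\]
\end{theorem}

Applying the theorem to a single policy in two environments, with the same model, gives a multi-step simulation lemma.

\begin{corollary}\label{cor:sim}
Suppose two environments have the same rewards, and the kernels of one form an $(\epsilon,L)$-accurate model of the other. Then the two values of any policy with budget $I$ differ by at most $C\epsilon(\sqrt{H/L}+\sqrt I\log_2(2H))$.
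\end{corollary}

In particular, if a one-step model is trained until its open-loop rollouts are accurate, then its ordinary closed-loop rollouts inherit this guarantee.

\section{Analysis of Unavoidable Error}\label{sec:lower}

We next show that the logarithm is necessary. To do so we must hide a discrepancy of order $\epsilon$ at every time scale of a fully observed system. The discrepancies have to add up under feedback, but not in any open-loop prediction from any state.

Let $\N(\ell)$ be the law on $\mathbb C$ whose real and imaginary parts are independent centered Gaussians of variance $\ell$. Our system has actions $\pm1$ and a parameter $\alpha\in[0,1]$. It runs in \emph{rounds} of $n=2^J$ steps, with $J\ge1$. At time $t$ of a round, the state contains a sign $\xi_t$, a complex \emph{sink} that starts at zero, and a stack of complex \emph{registers}. There is one register of \emph{size} $2^j$ for each term $2^j$ in the binary expansion of $t$, with the smallest on top. A step consists of the following operations, with all noise drawn independently.
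\begin{enumerate}
\item \emph{Twist.} Each register, of size $\ell$ and value $z$, is multiplied by $\exp\big(\mathrm i\frac{\alpha}{\ell}e^{-|z|^2/(2\ell)}\big)$.
\item \emph{Push.} A register of size $1$ and value $b_t=a_t\xi_t|g|+\mathrm ig'$ is put on top, where $g,g'$ are standard real Gaussians.
\item \emph{Pass.} A \emph{token} $w_t\sim\N(1)$ moves down the whole stack and is then added to the sink. A token $w$ entering a register of size $\ell$ and value $z$ leaves as
\[
w'=\frac{z+w}{\ell+1}+\sqrt{\frac{\ell}{\ell+1}}\;G,\qquad G\sim\N(1),
\]
and the register becomes $z+w-w'$.
\item \emph{Merge.} While the top two registers have equal size, they are combined by adding their sizes and their values.
\end{enumerate}
The sign $\xi_t$ is drawn afresh and uniformly at every time. At the end of the last step, let $X$ be the sum of the remaining register and the sink. The round outputs a bit $o\in\{\pm1\}$ with conditional mean $\phi(\Im X/\sqrt n)/\Gamma$, where $\phi$ clips to $[-\Gamma,\Gamma]$ and $\Gamma$ is a constant. The bit is added to a counter in the state, and the stack and sink are cleared.

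The twist rotates registers of every size, but preserves their Gaussian law. The pass preserves this law too, and supplies noise that conceals the rotation of any register whose value is known. We borrow the underlying product-form property from tandem queues \citep{burke,oy}.

\begin{lemma}\label{lem:open}
Let $T^\alpha$ denote the kernels of this system over any number of rounds. For all $u<v$, all states $s$ and all action sequences $\mathbf a$,
\[
\hel\big(T^\alpha_{u,v}(s,\mathbf a),T^0_{u,v}(s,\mathbf a)\big)\le C\alpha .
\]
\end{lemma}

A policy that slightly favors $a_t=\xi_t$ gives the registers a positive real mean. Each of the $J$ sizes then rotates a fraction of order $\alpha$ of this mean into the imaginary direction.

\begin{lemma}\label{lem:closed}
There are absolute constants $\theta\in(0,1/2]$ and $\Gamma,c>0$ with the following property. If $\alpha J\le c$, then the policy that plays $a_t=\xi_t$ with probability $(1+\theta/\sqrt n)/2$ has $\E[o]\ge c\alpha J$. If $\alpha=0$, it has $\E[o]=0$.
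\end{lemma}

Repeating rounds and taking a majority gives our second main result.

\begin{theorem}\label{thm:lower}
Let $H\ge8$ and $2\le I\le H$, and put
\[
\mathcal G:=c\min\Big\{1,\ \epsilon\Big(\sqrt{H/L}+\sqrt I\log_2(2H/I)\Big)\Big\}.
\]
There are two environments with two actions and the same rewards and initial state, one model that is $(\epsilon,L)$-accurate for both, and a class $\Pi$ with budget $I$, such that:
\begin{itemize}
\item some $\pi\in\Pi$ has values that differ by at least $2\mathcal G$ between the environments;
\item every policy in $\Pi$, and every random choice of one, has expected suboptimality within $\Pi$ of at least $\mathcal G$ in one of the environments.
\end{itemize}
\end{theorem}

A procedure receives the same input in both environments, so Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish \eqref{eq:law}.

\section{Discussion}

Beyond the one-step backups of value iteration, our procedure computes at most $H\log_2(4L)$ multi-step means per state, since the jumps of one level have total length at most $H$. The bounds also say how far ahead a model should look. At fixed $\epsilon$, the optimal error falls as $1/\sqrt L$ until $L$ is of order $H/(I\log^2H)$, and then stops improving.

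The proof of Theorem~\ref{thm:upper} uses $\rho$ only through admissibility and the accuracy of $\widehat R$. It therefore holds unchanged for a state-dependent reference policy, provided $\epsilon$-accurate kernels $\widehat R$ are supplied along with the one-step predictions. Such kernels are a finite-horizon form of policy-conditioned models \citep{sutton,farebrother}. Thus a multi-step model of the current policy, however reactive that policy is, supports optimization over a trust region around it, with $I$ measuring the size of the region.

Definition~\ref{def:budget} constrains every state, and it cannot be replaced by a bound on expected KL divergence along the trajectory. Consider a waiting state that is left with probability $1/H$ per step. In one environment it leads to a state displaying a uniform sign, and the agent wins if its next action matches the sign and loses otherwise. In another it leads to a state from which the agent wins or loses with equal probability. Winning and losing are absorbing, and only winning pays $1/H$ per step. Open-loop laws differ only in where they place a mass of at most $1/H$, so they are within $\sqrt{2/H}$. The policy that is uniform except for matching the sign has expected total KL divergence at most $\ln2$ from the uniform policy. Yet its two values differ by a constant.

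\section{Conclusion}

We determined how much of its advantage a multi-step model retains under feedback in a stochastic environment. With full look-ahead, error grows with the square root of the feedback budget and with the logarithm of the horizon. Dyadic backups attain this rate, and both factors are necessary.

\section{Future Work}

When $I=H^{1-o(1)}$, our bounds can differ by a logarithmic factor. We have also assumed accuracy at every state, as the classical simulation lemma does, and we do not know whether accuracy on average suffices. Finally, we have taken $\epsilon$ as given. Long predictions can need more data than short ones \citep{somalwar}, and balancing this cost against \eqref{eq:law} for particular model classes is a natural next step.

\section{Appendix}
\subsection{Proofs of the Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:wm}]
Shift $f$ so that $pf=0$. Let $\sigma=\sd_p(f)$ and let $\bar f$ be the clipped function. Every event $E$ satisfies $|\sqrt{p(E)}-\sqrt{q(E)}|\le\epsilon$. Hence $p(f\ge f_+)\ge\epsilon^2$ and $p(f>f_+)\le9\epsilon^2\le3/4$. Chebyshev's inequality gives $-2\sigma\le f_+\le\sigma/\epsilon$, and symmetrically $-\sigma/\epsilon\le f_-\le2\sigma$. Therefore
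\[
|\bar f|\le\sigma/\epsilon,\qquad|\bar f|\le|f|+2\sigma,\qquad|f-\bar f|\le(|f|+2\sigma)\mathbf 1\{f\notin[f_-,f_+]\}.
\]
By Cauchy--Schwarz, $|pf-p\bar f|\le3\sigma\sqrt{18}\,\epsilon\le13\epsilon\sigma$. Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ for the densities, we also get $|q\bar f-p\bar f|\le2\cdot3\sigma\cdot\epsilon+\epsilon^2\sigma/\epsilon=7\epsilon\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The expectation in the statement lies in $[0,1-u/H]$, so it suffices to prove the bounds before $\widehat V_u$ is clipped. If $n=1$, Lemma~\ref{lem:wm} and the law of total variance show that averaging $\widehat q_u(s,\cdot)$ over $\pi_u(\cdot\mid s)$ gives $\E_\pi[\widehat V_v(s_v)\mid s_u=s]$ up to $\delta\sigma^\pi(s)$. Both claims follow.

Now let $n\ge2$, so that $K\le1/(16\lambda)$. Relabel the times as $0,\dots,n$, put $f=\widehat V_n$, and fix $s_0=s$. Let $V_t$ be the true optimal value over $\Pi$ within the block, with terminal reward $V_n=f$. Define $g_t$ by \eqref{eq:g} with $T_{t,t+1}V_{t+1}$ in place of $\widehat q_t$. The Bellman equation reads $V_t=g_t+R_{t,t+1}V_{t+1}$, so
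\begin{equation}\label{eq:trueV}
V_t=\sum_{k=t}^{n-1}R_{t,k}g_k+R_{t,n}f.
\end{equation}
Unless marked otherwise, expectations and the $L^2$ norm $\|\cdot\|$ refer to running $\rho$ from $s_0$ in the true environment. All functions involved are bounded.

\emph{Step 1: a seminorm.} For a sequence of functions $F=(F_1,\dots,F_n)$, let
\[
[F]:=\max_{0=t_0<\dots<t_m=n}\Big(\sum_{i=1}^m\E\Var\big(F_{t_i}(s_{t_i})\mid s_{t_{i-1}}\big)\Big)^{1/2}.
\]
Suppose $F_t=R_{t,k}h$ on some set of times $t\le k$, and $F_t=0$ otherwise. The process $M_t=R_{t,k}h(s_t)$ is a martingale, and each nonzero term above equals $\|M_{t_i}\|^2-\|M_{t_{i-1}}\|^2$. Thus
\begin{equation}\label{eq:mart}
[F]\le\sd(h(s_k))\le\|h\|.
\end{equation}
Also, if sequences $F^1,F^2,\dots$ are supported on disjoint sets of times, then $[\sum_iF^i]^2\le\sum_i[F^i]^2$.

\emph{Step 2: errors of the jumps.} Put $G=\sum_k\|\widehat g_k\|$ and $D=\sum_k\|\widehat g_k-g_k\|$. Define
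\[
\zeta_t:=\widehat V_t-\sum_{t\le k<t^+}R_{t,k}\widehat g_k-R_{t,t^+}\widehat V_{t^+}.
\]
By Lemma~\ref{lem:wm},
\begin{equation}\label{eq:zeta}
\|\zeta_t\|\le\delta\Big(\E\Var\big(\widehat V_{t^+}(s_{t^+})\mid s_t\big)\Big)^{1/2}+\delta\sum_{t<k<t^+}\|\widehat g_k\|.
\end{equation}
Unroll the definition of $\zeta$ along $\mathcal C(t)=\{t,t^+,t^{++},\dots\}\setminus\{n\}$ and subtract \eqref{eq:trueV}:
\begin{equation}\label{eq:unroll}
\widehat V_t-V_t=\sum_{k=t}^{n-1}R_{t,k}(\widehat g_k-g_k)+\sum_{k\in\mathcal C(t)}R_{t,k}\zeta_k.
\end{equation}
For $t\ge1$, a jump deletes the lowest nonzero binary digit of $n-t$. So a time $k$ of level $j$ lies in $\mathcal C(t)$ exactly when $k-2^j<t\le k$. Times of level $j$ are $2^{j+1}$ apart. Hence these supports are disjoint within a level, and so are the intervals $[k,k^+]$. By Step 1 and \eqref{eq:zeta}, the level-$j$ part of the last sum in \eqref{eq:unroll} has seminorm at most
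\[
\Big(\sum_{k\text{ of level }j}\|\zeta_k\|^2\Big)^{1/2}\le\delta([\widehat V]+G).
\]
There are at most $\lambda$ levels, and $\mathcal C(0)=\{0\}$. With $U:=[\widehat V-V]$, we conclude that
\begin{equation}\label{eq:U}
U\le D+\delta\lambda([\widehat V]+G),\qquad|\widehat V_0(s)-V_0(s)|\le D+\delta([\widehat V]+G).
\end{equation}

\emph{Step 3: errors of the gains.} An admissible $p$ has $\chi^2(p\,\|\,\rho_t)\le e^{2\kappa_t}-1\le4\kappa_t$. So $|(p-\rho_t)h|\le2\sqrt{\kappa_t}\,\sd_{\rho_t}(h)$ for every $h$. Lemma~\ref{lem:wm} and the law of total variance give, pointwise,
\begin{align*}
|g_t|&\le1/H+2\sqrt{\kappa_t}\,\sd(V_{t+1}\mid s_t),\\
|\widehat g_t-g_t|&\le2\sqrt{\kappa_t}\big(\sd(\widehat V_{t+1}-V_{t+1}\mid s_t)+\delta\,\sd(\widehat V_{t+1}\mid s_t)\big).
\end{align*}
Summing with Cauchy--Schwarz,
\begin{equation}\label{eq:D}
\sum_t\|g_t\|\le n/H+2\sqrt K\,[V],\qquad D\le2\sqrt K\,(U+\delta[\widehat V]).
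\end{equation}

\emph{Step 4: solving the inequalities.} Let $S=\sd(f(s_n))+n/H$, and recall that $2\sqrt K\le1/2$ and $\delta\le\delta\lambda\le1/20$. By \eqref{eq:trueV}, \eqref{eq:mart} and \eqref{eq:D}, $[V]\le S+[V]/2$. So $[V]\le2S$ and $\sum_t\|g_t\|\le2S$. Consequently $[\widehat V]\le2S+U$, $G\le2S+D$, and $D\le0.525U+\delta S$. Then \eqref{eq:U} gives
\[
U\le1.05D+0.05U+4\delta\lambda S\le0.61U+5.05\delta\lambda S.
\]
Hence $U\le13\delta\lambda S\le S$ and $[\widehat V]\le3S$. Returning to \eqref{eq:D}, $D\le32\sqrt K\delta\lambda S\le S$, so $G\le3S$. By \eqref{eq:U},
\begin{equation}\label{eq:blockS}
|\widehat V_0(s)-V_0(s)|\le\delta(6+32\sqrt K\lambda)S.
\end{equation}

\emph{Step 5: changing the policy.} Let $\Lambda$ be the likelihood ratio of the block's trajectory under $\pi\in\Pi$ relative to $\rho$. Conditioning step by step gives $\E\Lambda^{-x}\le e^{x(x+1)K}$ for $x\ge0$. With $x=8\lambda$, Markov's inequality yields $\Pr(\Lambda<e^{-2})\le e^{-16\lambda+8\lambda}\le H^{-2}$. Since $0\le f\le1$,
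\[
\Var f\le\E(f-\E_\pi f)^2\le e^2\sigma^\pi(s)^2+H^{-2}.
\]
Thus $S\le3\sigma^\pi(s)+2n/H$. The first claim follows from \eqref{eq:blockS}, because $V_0(s)$ is at least the block value of $\pi$. For the second, apply \eqref{eq:blockS} to the class $\{\widehat\pi\}$, which produces the same $\widehat V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Number the blocks $b=1,\dots,B$, with budgets $K_b$. Every block but the last either has length $L$ or, together with the next step, has budget above $1/(16\lambda)$. Each $\kappa_t$ is counted at most twice in this way, so $B\le1+H/L+32\lambda I$. Hence
\[
W^2:=\sum_b(6+32\sqrt{K_b}\lambda)^2\le72B+2048I\lambda^2\le C(H/L+I\lambda^2).
\]
The left side of the theorem is at most $2$. We may therefore assume that $\epsilon(\sqrt{H/L}+\sqrt I\lambda)$ is below a small constant, so that $\delta\lambda\le1/20$ and $\delta W\le1$.

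Run $\pi\in\Pi$ from $s$. At the first state of block $b$, let $Y_b$ be the value of $\widehat V$, let $e_b$ be the bound in Lemma~\ref{lem:block}, and let $\sigma_b$ be the standard deviation appearing there. Put $\mathcal E=\sum_b\E_\pi e_b$. Telescoping gives $V^\pi_0(s)-\widehat V_0(s)\le\mathcal E$, with absolute values when $\pi=\widehat\pi$. It remains to bound $\mathcal E$, which we do by a total-variance argument \citep[cf.][]{azar}.

Let $Y_{B+1}=0$, and let $m_b$ be the conditional mean of $Y_{b+1}$ at the start of block $b$. These quantities lie in $[0,1]$. Rewards are nonnegative, so $m_b-Y_b\le e_b$. Also $\sum_b\E_\pi(Y_b-m_b)=Y_1\le1$. Therefore
\[
\sum_b\E_\pi\sigma_b^2=\sum_b\E_\pi(Y_{b+1}^2-m_b^2)\le\sum_b\E_\pi(Y_b^2-m_b^2)\le2\sum_b\E_\pi(Y_b-m_b)_+\le2+2\mathcal E.
\]
By Cauchy--Schwarz, $\mathcal E\le\delta W(3\sqrt{2+2\mathcal E}+2)$. As $\delta W\le1$, this forces $\mathcal E\le24$, and substituting back gives $\mathcal E\le24\delta W$.
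\end{proof}

\subsection{Proofs of the Lower Bound}

We first record a property of the system in Section~\ref{sec:lower}. A \emph{$k$-window} is an interval $[t_0,t_0+\tau]$ within a round, with $t_0$ a multiple of $2^k$ and $1\le\tau\le2^k$. Call the registers present at $t_0$ \emph{old}, and those formed from later pushes \emph{young}. Old registers have size at least $2^k$, so the two kinds can merge only at the very end of the window. Until then, young registers evolve without reference to old ones, and affect them only through the tokens they pass down.

\medskip\noindent\textbf{Product property.} \emph{Suppose the $b_t$ are independent with law $\N(1)$. Then for every $\alpha$, before any merge with an old register, the young registers and all tokens they have passed down are independent. A register of size $\ell$ has law $\N(\ell)$, and each token has law $\N(1)$.}

\medskip\noindent This follows by induction over the operations. A twist rotates by an angle depending only on the modulus, so it preserves $\N(\ell)$. In a pass, each real coordinate of $w'$ has variance $1$ and covariance $1$ with that of $z+w$. So $w'$ and $z+w-w'$ are independent with laws $\N(1)$ and $\N(\ell)$. A push adds an independent variable, and a merge sums two of them.

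We call the change made to a register by a twist its \emph{displacement}. It is an odd function of the register, with modulus at most $\frac\alpha\ell|z|e^{-|z|^2/(2\ell)}\le\alpha/\sqrt\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:open}]
In Steps 1--4 we stay within one round and suppose that the $b_t$ are independent with law $\N(1)$.

\emph{Step 1: the old registers.} In a $k$-window, let the old sizes be $\ell_1<\dots<\ell_p$, so $\ell_i\ge2^{k+i-1}$. For $1\le i\le p+1$, let $x_i$ be the sum of the sink and the old registers $i,\dots,p$. One step maps $x$ to $A(x+\omega)+\nu$. Here $\omega_i$ is the sum of the displacements of registers $i,\dots,p$, and
\[
(Ax)_1=x_1,\quad(Ax)_{i+1}=\frac{\ell_ix_{i+1}+(Ax)_i}{\ell_i+1},\qquad\nu_{i+1}=\frac{\nu_i}{\ell_i+1}+\sqrt{\frac{\ell_i}{\ell_i+1}}\,G_i,
\]
with $\nu_1$ the incoming token. By the product property, the vectors $\nu$ are independent across steps and independent of the final young registers. The joint law of all of these does not depend on $\alpha$.

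Use the norm $\|x\|_*=\max_i(5/4)^{i-1}|x_i|$. We have
\begin{equation}\label{eq:norms}
\|\omega\|_*\le4\alpha2^{-k/2},\qquad\|A\|_*\le(1-2^{-k}/4)^{-1},\qquad\|A-\mathrm{Id}\|_*\le3\cdot2^{-k}.
\end{equation}
The first bound follows from $|\omega_i|\le4\alpha/\sqrt{\ell_i}$ for $i\le p$. For the second, if $\|Ax\|_*$ is attained at index $1$ there is nothing to prove. If it is attained at $i+1$, then $(\ell_i+1)\|Ax\|_*\le\ell_i\|x\|_*+\frac54\|Ax\|_*$. The third follows from the second and $(Ax-x)_{i+1}=((Ax)_i-x_{i+1})/(\ell_i+1)$. Finally, shifting $\nu$ by a vector $h$ costs KL divergence
\begin{equation}\label{eq:shift}
\frac12|h_1|^2+\frac12\sum_{i=1}^p\frac{\ell_i+1}{\ell_i}\Big|h_{i+1}-\frac{h_i}{\ell_i+1}\Big|^2\le C\|h\|_*^2.
\end{equation}

\emph{Step 2: concealing a difference.} Suppose the twisted and untwisted systems enter a $k$-window of length $\tau$ at $x+\Delta$ and $x$, respectively. We claim that their final laws satisfy
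\begin{equation}\label{eq:mask}
\hel\le C\big(\alpha+\|\Delta\|_*/\sqrt\tau\big).
\end{equation}
Subtract $(1-j/\tau)\Delta$ from the twisted process after $j$ steps. The resulting process starts at $x$ and has the same endpoint as the twisted process. It follows the untwisted recursion, with its noise shifted by
\[
h^{(j)}=A\omega+\Delta/\tau+(1-j/\tau)(A-\mathrm{Id})\Delta .
\]
This shift is determined by the past, and \eqref{eq:norms} gives $\|h^{(j)}\|_*\le6\alpha/\sqrt\tau+4\|\Delta\|_*/\tau$. By \eqref{eq:shift} and the chain rule, the KL divergence between the paths is at most $C(\alpha^2+\|\Delta\|_*^2/\tau)$. Adjoining the young registers and merging is the same kernel in both systems, so \eqref{eq:mask} follows.

\emph{Step 3: growth of a difference.} Consider a $k$-window of length $2^k$ whose top old register has size $2^k$. Couple the systems by giving them the same vectors $\nu$ and the same final young register. Since $(1-2^{-k}/4)^{-2^k}\le4/3$, the bounds \eqref{eq:norms} show that an initial difference $\Delta$ becomes one of norm at most
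\begin{equation}\label{eq:grow}
\tfrac43\big(\|\Delta\|_*+4\alpha2^{k/2}\big).
\end{equation}
The final merges add the common young register to $x_1$, and may delete some coordinates and lower the indices of the rest. They do not increase the norm of the difference.

\emph{Step 4: an arbitrary interval $[u,v]$.} If $v-u=1$, use \eqref{eq:mask} with $\Delta=0$. Otherwise choose $k$ with $2^{k+1}\le v-u<2^{k+2}$, and let $t_0\ge u$ be the first multiple of $2^k$. Starting from $u$, repeatedly advance by the largest power of two dividing the current time until reaching $t_0$. This splits $[u,t_0]$ into windows of the kind in Step 3, with strictly increasing lengths $2^j<2^k$. By \eqref{eq:grow} and $4/3<\sqrt2$, the systems can be coupled so that at time $t_0$,
\[
\|\Delta\|_*\le\sum_{j<k}(4/3)^{k-j}\,4\alpha2^{j/2}\le C\alpha2^{k/2}.
\]
By \eqref{eq:mask} and convexity, their laws at time $t_0+2^k\le v$ are within $C\alpha$. At most three further $k$-windows remain. Each adds at most $C\alpha$, by the triangle inequality and \eqref{eq:mask} with $\Delta=0$.

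\emph{Step 5: actions and rounds.} Under preset actions, the signs after time $u$ are uniform and independent, so the $b_t$ with $t>u$ are independent with law $\N(1)$. Only $b_u$ is exceptional, since $\xi_u$ is part of the initial state. Its law is the same in both systems. Condition on it, and treat it as an old register with zero displacement. Then $\ell_i\ge\max\{1,2^{i-2}\}$, so $\|\omega\|_*\le C\alpha$ and $\|A\|_*\le4/3$. By \eqref{eq:shift}, the first step adds at most $C\alpha$ to the distance.

If the interval extends beyond the current round, nothing further is added. By the product property, every later complete round outputs a fair bit in both systems, and a later partial round has the same final law in both.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Write $\eta=\theta/\sqrt n$ and $\varsigma_k=\operatorname{sign}(\Re b_k)$. Let $\E$ and $\|\cdot\|$ refer to uniform actions, and $\E_\pi$ to the stated policy. Under $\pi$, the $b_k$ are independent with density $1+\eta\varsigma_k$ relative to $\N(1)$. Run the twisted and untwisted systems on the same noise, marking the latter by a superscript $0$. Passes and merges conserve the total, so $X^0=\sum_k(b_k+w_k)$ and $X-X^0$ is the sum of all displacements. As $\Im X^0$ is symmetric under $\pi$, the claim for $\alpha=0$ holds. Assume $\alpha>0$.

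\emph{Step 1: the systems stay close.} Let $Z$ be a register of size $\ell$ at a time $t<n$, and let $t_0\le t$ be the last multiple of $2\ell$. Then $Z$ is young in the window $[t_0,t]$. We claim that
\begin{equation}\label{eq:close}
\|Z-Z^0\|\le\alpha J\sqrt\ell,\qquad\|X-X^0\|\le\alpha J\sqrt n.
\end{equation}
Apart from additive noise, passes and merges redistribute values in fixed nonnegative proportions. So $Z-Z^0$ is a combination of earlier displacements of young registers, with deterministic coefficients in $[0,1]$. Group the displacements at size $2^j$ by the interval $[m2^{j+1},(m+1)2^{j+1})$ in which they occur. Each group depends only on the noise in its own interval, so the groups are independent. Each has mean zero, by oddness and the product property, and modulus at most $2^j\alpha2^{-j/2}$. There are at most $\ell/2^j$ groups, so this size contributes norm at most $\alpha\sqrt\ell$. Summing over at most $J$ sizes proves the first bound. The same argument over the whole round proves the second.

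\emph{Step 2: each displacement has positive imaginary mean.} Put $y=Z/\sqrt\ell$, $\beta=\alpha/\ell$ and $\chi(y)=e^{-|y|^2/2}$. The imaginary part of the displacement of $Z$ is $\alpha\psi(y)/\sqrt\ell$, where
\[
\psi(y)=\Re y\,\frac{\sin(\beta\chi(y))}{\beta}+\Im y\,\frac{\cos(\beta\chi(y))-1}{\beta}.
\]
This function is odd, is bounded by $|y|\chi\le1$, and has gradient at most $(1+|y|^2)\chi\le2$.

The likelihood ratio of the window is $\prod_{k=t_0}^{t-1}(1+\eta\varsigma_k)=1+\eta\sum_k\varsigma_k+Q$. It has $m\le2\ell\le n$ factors, and $\|Q\|^2=(1+\eta^2)^m-1-m\eta^2\le(m\eta^2)^2$. So $\|Q\|\le\theta\eta\sqrt{2\ell}$. Using $\E\psi(y)=0$ and \eqref{eq:close},
\begin{equation}\label{eq:linear}
\E_\pi\psi(y)\ge\eta\sum_{k=t_0}^{t-1}\E[\varsigma_k\psi(y^0)]-\eta\sqrt{2\ell}\,(2\alpha J+\theta).
\end{equation}
The untwisted system is linear and Gaussian, and treats real and imaginary parts separately. Let $\gamma_k\ge0$ be the correlation between $\Re b_k$ and $\Re y^0$. The sum of $b_k+w_k$ over the window equals the sum of the young registers and the tokens they have passed down. By the product property, its real part has covariance $\ell$ with $\Re Z^0$. Each pass begins at the newly pushed register, so $Z^0$ depends on $b_k$ and $w_k$ only through their sum. It follows that $\sum_k\gamma_k=\sqrt\ell/2$ and $\gamma_k\le1/\sqrt2$.

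With $\Phi$ the standard normal distribution function,
\[
\E[\varsigma_k\mid y^0]=2\Phi\Big(\gamma_k\Re y^0\big/\sqrt{1-\gamma_k^2}\Big)-1.
\]
This has the sign of $\Re y^0$, and has modulus at least $c\gamma_k|\Re y^0|$ when $|y^0|\le1$. The second term of $\psi$ is odd in $\Im y$, so it contributes nothing to $\E[\varsigma_k\psi(y^0)]$. In the first term, $\sin(\beta\chi)/\beta\ge\chi/2$. Hence $\E[\varsigma_k\psi(y^0)]\ge c\gamma_k$. If $\theta$ and $\alpha J$ are below a small absolute constant, \eqref{eq:linear} gives $\E_\pi\psi(y)\ge c\eta\sqrt\ell$. Fix such a $\theta$.

\emph{Step 3: summing and clipping.} Put $x=\Im X/\sqrt n$ and $x^0=\Im X^0/\sqrt n$. A round contains $nJ/2$ displacements, each with imaginary mean at least $c\alpha\eta$. Therefore $\E_\pi(x-x^0)\ge c_1\alpha J$ for an absolute constant $c_1>0$.

Under uniform actions, $x$ and $x^0$ are both centered Gaussians of variance $2$. The likelihood ratio $\Lambda$ of the round has $\E\Lambda^4=(1+6\eta^2+\eta^4)^n\le C$. Moreover,
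\[
\big|\phi(x)-\phi(x^0)-(x-x^0)\big|\le|x-x^0|\,\mathbf 1\{\max(|x|,|x^0|)>\Gamma\}.
\]
By H\"older's inequality with exponents $(4,2,4)$, \eqref{eq:close} and Chebyshev's inequality, the mean of the right side under $\pi$ is at most $C\alpha J/\sqrt\Gamma$. Choose the constant $\Gamma$ so that this is at most $c_1\alpha J/2$. Since $\E_\pi\phi(x^0)=0$, we obtain $\E_\pi[o]\ge c_1\alpha J/(2\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one instance for each of the two terms and use whichever yields the larger bound. In both, the first action selects one of two branches, and the state records the choice. The branch generates an odd number $N$ of bits in at most $H/2$ steps. The state is then frozen, and each remaining step pays $1/H$ if the sum of the bits is positive. At least $H/4$ steps remain.

In the first environment, only the first branch is \emph{biased}, in a sense specified below. In the second, only the second branch is. The model consists of the exact kernels of the environment with neither branch biased. The reference is uniform. The class $\Pi$ allows any first action, with $\kappa_0=1$, and prescribes a fixed policy afterwards, which is uniform unless stated otherwise. Under this policy the bits will be independent, with mean $\beta$ in the biased branch and mean $0$ in the other.

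The probability of a positive sum has derivative $\frac N2\binom{N-1}{(N-1)/2}\big(\frac{1-\beta^2}4\big)^{(N-1)/2}$ in $\beta$. This is nonnegative, and is at least $c\sqrt N$ for $\beta\le1/(2\sqrt N)$. So the values of the two branches differ by at least $c\min\{1,\beta\sqrt N\}$. The policy that selects the first branch has this difference in value between the environments. Any choice of first action selects the unbiased branch with probability at least $1/2$ in one of them, and there loses at least half the difference. It remains to specify the branches.

\emph{The look-ahead term.} Let $N$ be the largest odd integer at most $H/2$. Each step adds one bit to a counter, regardless of the action, with $\beta=\epsilon/\sqrt L$. The KL divergence of $L$ biased bits from fair bits is at most $L\beta^2=\epsilon^2$, so the model is $(\epsilon,L)$-accurate. The difference in value is at least $c\min\{1,\epsilon\sqrt{H/L}\}$.

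\emph{The feedback term.} Let $N$ be the largest odd integer at most $\min\{I,H/4\}$, so $N\ge I/12$. Let $n=2^J$ be the largest power of two with $Nn\le H/2$. Then
\[
J\ge\max\{1,\log_2(2H/I)-3\}\ge\tfrac14\log_2(2H/I).
\]
Each branch runs $N$ rounds of the system in Section~\ref{sec:lower}. The unbiased branch has $\alpha=0$. The biased branch has $\alpha=c\min\{\epsilon,1/J\}$, with $c$ small enough that Lemma~\ref{lem:open} makes the model $(\epsilon,H)$-accurate and Lemma~\ref{lem:closed} applies.

During the rounds we prescribe the policy of Lemma~\ref{lem:closed}. Its log-ratio to the uniform distribution has modulus at most $2\theta/\sqrt n$, so we may take $\kappa_t=2\theta^2/n$. The total budget is $1+2N\theta^2\le1+I/2\le I$. Finally $\beta\ge c\alpha J$, so the difference in value is at least
\[
c\min\{1,\epsilon J\sqrt N\}\ge c\min\big\{1,\epsilon\sqrt I\log_2(2H/I)\big\}.\qedhere
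\]
\end{proof}

\end{document}
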